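# Why Is Two-Step GIC Consistent? A Short Proof for Misspecified Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** Mielniczuk and Teisseyre proposed to select variables in a possibly misspecified logistic regression by ranking them by deviances and minimizing the Generalized Information Criterion along the ranking. We give a short, self-contained proof of their consistency theorem. The log-likelihood is rescaled so that the penalty per variable equals one. Its gradient then has a nonrandom limit, and finitely many tangent planes place the whole log-likelihood under a cone. This single bound settles overfitting, underfitting and the ranking. The only tools are concavity, dominated convergence and Chebyshev's inequality. No assumption is added, and a monotonicity condition on the penalty is dropped. We also prove in a few lines that, for a monotone response function, the limiting model contains a predictor if and only if the true model does.

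**Keywords** Misspecification · Selection consistency · Generalized Information Criterion · Concavity

## 1 Introduction

Let a response $y\in\{0,1\}$ depend on a random vector $\mathbf x=(1,x_1,\ldots,x_p)'$, with $p\ge1$ fixed, through

$$P(y=1\mid\mathbf x)=q(\mathbf x'\boldsymbol\beta),\tag{1}$$

where neither $\boldsymbol\beta$ nor $q:R\to(0,1)$ is known. The model fitted to the data is the logistic one,

$$\pi(\mathbf x'\boldsymbol\gamma),\qquad \pi(s)=e^s/(1+e^s),\qquad \boldsymbol\gamma\in R^{p+1},\tag{2}$$

and $q$ may differ from $\pi$. The fit then aims at the Kullback-Leibler projection $\boldsymbol\beta^*$ of (1) on (2), and a selection rule aims at the set $t^*$ of variables present in $\boldsymbol\beta^*$. The main theorem of Mielniczuk and Teisseyre [8, Theorem 1] says that a two-step rule based on the Generalized Information Criterion (GIC) finds $t^*$ with probability tending to one.

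Information criteria under misspecification were studied earlier in [10, 12], and a rule of the same two-step type for linear models appears in [13]. The customary consistency proof consists of two separate estimates: the deviance is $O_P(1)$ for models containing $t^*$, and it outgrows the penalty for the other models. In [8] the first estimate rests on asymptotic normality of the maximum likelihood estimator (see also [2]). The second rests on a comparison of sample Hessians over a ball of random radius.

General results on convex criteria offer other routes. The method of Hjort and Pollard [3], applied at the scales $n^{-1/2}$ and $1$, yields both estimates. It relies on the convexity lemma, which turns pointwise convergence into locally uniform convergence. Convex localization, as in [1, Lemma 3], requires a lower bound for the sample Hessian that is uniform over a neighbourhood of $\boldsymbol\beta^*$. For growing $p$, a case not treated here, Kim and Jeon [5] use quadratic bounds on the risk, while Kubkowski and Mielniczuk [7] use symmetrization and contraction for subgaussian predictors.

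Our main aim is a proof that needs none of these ingredients. We work at the single scale $(a_n/n)^{1/2}$, where $a_n$ is the penalty, and evaluate the score at finitely many nonrandom points. At this scale the noise vanishes because $a_n\to\infty$, and the models missing a variable from $t^*$ recede to infinity because $a_n/n\to0$. The proof involves no estimator, sample Hessian, Taylor remainder, central limit theorem or uniform convergence. A second aim is to shorten the proof of the other principal result of [8], which relates $t^*$ to the true model.

Two of the ideas we use are classical. Recentring and rescaling a convex criterion is the method of [3]. Controlling a criterion by the signs of its score at a few points goes back, in dimension one, to Huber [4]; see Niemiro [9] for arguments with subgradients in higher dimensions. What we add is the choice of scale and the reduction of the whole theorem to the one inequality of Lemma 2.

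Notation is fixed in Sect. 2. The consistency theorem is proved in Sect. 3 from two lemmas, whose proofs form the Appendix. Section 4 compares $t^*$ with the true model.

## 2 Preliminaries

The data $(y_i,\mathbf x_i)$, $i=1,\ldots,n$, are independent copies of $(y,\mathbf x)$. We put $x_0=1$ and assume throughout that $E\|\mathbf x\|<\infty$. The logistic log-likelihood and its gradient are

$$l(\boldsymbol\gamma)=\sum_{i=1}^n\{y_i\mathbf x_i'\boldsymbol\gamma-\log(1+e^{\mathbf x_i'\boldsymbol\gamma})\},\qquad \nabla l(\boldsymbol\gamma)=\sum_{i=1}^n[y_i-\pi(\mathbf x_i'\boldsymbol\gamma)]\mathbf x_i .$$

The function $l$ is concave, since $\log(1+e^s)$ has the increasing derivative $\pi(s)$.

The vector $\boldsymbol\beta^*$ minimizes the averaged Kullback-Leibler divergence of (2) from (1). Equivalently, it maximizes $El(\boldsymbol\gamma)$. As in [8], it is assumed to exist and to be unique. The gradient of the $i$th summand of $l$ has norm at most $\|\mathbf x_i\|$, so we may differentiate under the expectation and obtain

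$$E\{[y-\pi(\mathbf x'\boldsymbol\beta^*)]\mathbf x\}=\mathbf 0.\tag{3}$$

Write

$$J=E\{\pi(\mathbf x'\boldsymbol\beta^*)[1-\pi(\mathbf x'\boldsymbol\beta^*)]\mathbf x\mathbf x'\}.$$

A model is a subset of $f=\{0,1,\ldots,p\}$ that contains $0$, and $\mathcal M$ is the family of all models. Two of them are

$$t=\{0\}\cup\{k:\beta_k\ne0\},\qquad t^*=\{0\}\cup\{k:\beta_k^*\ne0\}.$$

For $m,w\in\mathcal M$ the maximized log-likelihood and the deviance are

$$l_m=\sup\{l(\boldsymbol\gamma):\gamma_k=0\text{ for all }k\notin m\},\qquad D_{m,w}=2(l_w-l_m).$$

As $l\le0$, these are finite whether or not the suprema are attained.

## 3 Consistency of the Two-Step Selector

For a nonrandom penalty $a_n>0$ let

$$GIC(m)=-2l_m+a_n|m|.$$

The selector $\hat t^*_{gr}$ of [8] is computed as follows, with ties broken arbitrarily.

**Step 1.** Arrange $1,\ldots,p$ in a sequence $i_1,\ldots,i_p$ along which $D_{f\setminus\{i\},f}$ is nonincreasing.

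**Step 2.** Among the $p+1$ nested models $\{0\},\{0,i_1\},\ldots,\{0,i_1,\ldots,i_p\}$, choose one with the smallest $GIC$.

We use the following conditions.

(A1) $J$ is positive definite.

(A2) $Ex_k^2<\infty$ for $k=1,\ldots,p$.

(A3) $a_n\to\infty$ and $a_n/n\to0$.

They are the conditions of [8], except that $a_n/n$ need not be nonincreasing.

**Theorem 1** *If (A1)–(A3) hold, then $P(\hat t^*_{gr}=t^*)\to1$ as $n\to\infty$.*

The theorem combines one statement about each step. These correspond to Theorems 2 and 3 of [8], and both are proved below.

**Theorem 2** *If (A1)–(A3) hold, then with probability tending to one $t^*$ is the unique minimizer of $GIC$ over $\mathcal M$.*

**Theorem 3** *If (A1) and (A2) hold, then with probability tending to one*

$$D_{f\setminus\{i\},f}>D_{f\setminus\{j\},f}\quad\text{for all } i\in t^*\setminus\{0\},\ j\in f\setminus t^*.$$

*Proof (Theorem 1)* On the event of Theorem 3, $t^*$ is one of the nested models of Step 2. If the event of Theorem 2 also occurs, it is the one chosen. ∎

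To prove Theorems 2 and 3, put $h_n=(a_n/n)^{1/2}$ and

$$F_n(\mathbf u)=\frac{l(\boldsymbol\beta^*+h_n\mathbf u)-l(\boldsymbol\beta^*)}{a_n},\qquad \mathbf u\in R^{p+1}.$$

This function is concave and $F_n(\mathbf 0)=0$. The first lemma below is the only probabilistic estimate in the argument, and the second follows from it by drawing tangent planes.

**Lemma 1** *Under (A2) and (A3), $\nabla F_n(\mathbf v)\xrightarrow{P}-J\mathbf v$ for each fixed $\mathbf v\in R^{p+1}$.*

**Lemma 2** *Under (A1)–(A3) there is a constant $c>0$ such that, with probability tending to one,*

$$F_n(\mathbf u)\le\frac14-c\sum_{k=0}^p|u_k|\quad\text{for all }\mathbf u\in R^{p+1}.\tag{4}$$

Suppose that (4) holds, and for $m\in\mathcal M$ let

$$L(m)=[l_m-l(\boldsymbol\beta^*)]/a_n .$$

This is the supremum of $F_n(\mathbf u)$ over those $\mathbf u$ for which $\boldsymbol\beta^*+h_n\mathbf u$ vanishes outside $m$. If $m\supseteq t^*$, then $\mathbf u=\mathbf 0$ is admissible, so $L(m)\ge0$. If some $k\in t^*$ is missing from $m$, then $\beta_k^*\neq0$ and every admissible $\mathbf u$ has $|u_k|=|\beta_k^*|/h_n$, which tends to infinity. Hence, for all $n$ beyond a nonrandom threshold, (4) implies

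$$0\le L(m)\le\tfrac14\quad\text{if } m\supseteq t^*,\qquad\qquad L(m)\le-p\quad\text{if } m\not\supseteq t^*.\tag{5}$$

Thus, with probability tending to one, (5) holds for all $m\in\mathcal M$ at once.

*Proof (Theorem 3)* The statement does not involve the penalty, so we may take $a_n=\sqrt n$, which satisfies (A3). The model $f\setminus\{j\}$ contains $t^*$ and the model $f\setminus\{i\}$ does not. By (5),

$$D_{f\setminus\{i\},f}-D_{f\setminus\{j\},f}=2a_n[L(f\setminus\{j\})-L(f\setminus\{i\})]>0.\qquad∎$$

*Proof (Theorem 2)* Assume (5) and let $m\ne t^*$. Since $L(t^*)\ge0$,

$$\frac{GIC(m)-GIC(t^*)}{a_n}\ge|m|-|t^*|-2L(m).$$

The right side is at least $1-\frac12$ if $m\supsetneq t^*$, and at least $-p+2p$ otherwise. In both cases it is positive. ∎

*Remark 1* The form (1) is not used in this section or in the Appendix, so Theorems 1–3 hold for an arbitrary conditional distribution of $y\in\{0,1\}$ given $\mathbf x$. Moreover, (4) forces $l(\boldsymbol\gamma)\to-\infty$ as $\|\boldsymbol\gamma\|\to\infty$. On that event the maximum likelihood estimator therefore exists in every model.

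*Remark 2* The argument in [8] uses the claim, made in Lemma 6 there, that $(a_n/n)\max_{i\le n}\|\mathbf x_i\|^2\xrightarrow{P}0$. This fails for some penalties allowed by the theorem. For $p=1$, standard normal $x_1$ and $a_n=n/\log(n+1)$, the limit is $2$. The present proof does not involve $\max_i\|\mathbf x_i\|$ and covers such penalties as well.

## 4 Relation Between $t$ and $t^*$

For $t$ to be meaningful, $\boldsymbol\beta$ must be uniquely defined, which is a standing assumption in [8]. We use it in the following form.

(U) If $q(\mathbf x'\mathbf b)=q(\mathbf x'\boldsymbol\beta)$ almost surely, then $\mathbf b=\boldsymbol\beta$.

Some such condition is necessary, because $t^*=\{0\}$ whenever $q$ is constant on the range of $\mathbf x'\boldsymbol\beta$.

The next result is Theorem 4 of [8], which is obtained there from class densities and the monotone likelihood ratio property. We use instead the equality case of Chebyshev's covariance inequality, so densities are not needed. This device is classical; for related work on $t$ and $t^*$ see [6].

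**Theorem 4** *If $q$ is monotone and (U) holds, then $t^*=\{0\}$ if and only if $t=\{0\}$.*

*Proof* If $t=\{0\}$, then $q(\mathbf x'\boldsymbol\beta)$ is a constant in $(0,1)$. A logistic model with only an intercept attains divergence zero, and so $t^*=\{0\}$.

Conversely, let $t^*=\{0\}$, and put $z=\mathbf x'\boldsymbol\beta$ and $\mu=Ez$. As $z-\mu$ is a linear combination of the coordinates of $\mathbf x$, (1) and (3) give $E\{[q(z)-\pi(\beta_0^*)](z-\mu)\}=0$. Since $E(z-\mu)=0$, the constant $\pi(\beta_0^*)$ may be replaced by $q(\mu)$:

$$E\{[q(z)-q(\mu)](z-\mu)\}=0.$$

By monotonicity the integrand does not change sign, so it vanishes almost surely. Hence $q(z)=q(\mu)$ almost surely, and (U) gives $\boldsymbol\beta=(\mu,0,\ldots,0)'$. ∎

Suppose, under the conditions of Theorem 4, that $(\beta_1^*,\ldots,\beta_p^*)=\eta(\beta_1,\ldots,\beta_p)$ for some $\eta\in R$, as in the setting of Ruud [11]. Then $\eta\neq0$ unless $t=\{0\}$, and in either case $t^*=t$. Under (A1)–(A3) the two-step selector is then consistent for the true model.

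## Appendix A: Proofs of the Lemmas

### A.1 Proof of Lemma 1

Since $a_n=nh_n^2$,

$$\nabla F_n(\mathbf v)=\frac1{nh_n}\sum_{i=1}^n[y_i-\pi(\mathbf x_i'\boldsymbol\beta^*+h_n\mathbf x_i'\mathbf v)]\mathbf x_i .$$

The summands are independent and the factors in square brackets lie in $[-1,1]$. The variance of the $k$th coordinate is therefore at most $Ex_k^2/(nh_n^2)=Ex_k^2/a_n$, which tends to $0$. By (3),

$$E\nabla F_n(\mathbf v)=-E\left\{\frac{\pi(\mathbf x'\boldsymbol\beta^*+h_n\mathbf x'\mathbf v)-\pi(\mathbf x'\boldsymbol\beta^*)}{h_n}\,\mathbf x\right\}.$$

The derivative of $\pi$ is $\pi(1-\pi)\in(0,1)$, so the integrand has norm at most $\|\mathbf v\|\,\|\mathbf x\|^2$, which is integrable by (A2). As $h_n\to0$, dominated convergence gives $E\nabla F_n(\mathbf v)\to-J\mathbf v$. Chebyshev's inequality completes the proof. ∎

### A.2 Proof of Lemma 2

A concave function lies below its tangent planes. Thus, for all $\mathbf u$ and $\mathbf v$, we have $F_n(\mathbf u)\le F_n(\mathbf v)+\nabla F_n(\mathbf v)'(\mathbf u-\mathbf v)$ and $F_n(\mathbf v)\le\nabla F_n(\mathbf 0)'\mathbf v$. Together these give

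$$F_n(\mathbf u)\le[\nabla F_n(\mathbf 0)-\nabla F_n(\mathbf v)]'\mathbf v+\nabla F_n(\mathbf v)'\mathbf u.\tag{6}$$

For each sign vector $\boldsymbol\sigma\in\{-1,1\}^{p+1}$ put $\mathbf v_\sigma=2cJ^{-1}\boldsymbol\sigma$, where $c>0$ is so small that $\mathbf v_\sigma'J\mathbf v_\sigma<1/4$ for all $\boldsymbol\sigma$. By Lemma 1,

$$[\nabla F_n(\mathbf 0)-\nabla F_n(\mathbf v_\sigma)]'\mathbf v_\sigma\xrightarrow{P}\mathbf v_\sigma'J\mathbf v_\sigma,\qquad \nabla F_n(\mathbf v_\sigma)\xrightarrow{P}-2c\boldsymbol\sigma .$$

There are finitely many sign vectors. So, with probability tending to one, for all $\boldsymbol\sigma$ and all $k$,

$$[\nabla F_n(\mathbf 0)-\nabla F_n(\mathbf v_\sigma)]'\mathbf v_\sigma\le\tfrac14,\qquad \sigma_k\,\partial_kF_n(\mathbf v_\sigma)\le-c .$$

On this event take any $\mathbf u$, and choose $\boldsymbol\sigma$ with $u_k=\sigma_k|u_k|$ for all $k$. Then (6) with $\mathbf v=\mathbf v_\sigma$ gives (4). ∎
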